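\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE Beyond the LMI Threshold, Observers for One-Sided Lipschitz Networks Need Exponential Order in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observers for systems with a one-sided Lipschitz, quadratically inner-bounded nonlinearity are designed from a linear matrix inequality (LMI). The test is only sufficient, and much work has gone into making such tests less conservative. This paper determines what lies beyond it. We consider networks of $d$ identical linear systems coupled through a known, input-dependent nonlinearity in this class. We admit all finite-dimensional observers with continuous dynamics, locally Lipschitz in their state, and with continuous resets at fixed times. If the LMI is feasible, a Luenberger observer is known to converge for every $d$. We prove that if it fails with any margin, then for every large $d$ the class contains a smooth single-input plant for which every observer that converges under all bounded inputs has order at least $e^{cd}$. Thus, off the boundary of its feasible set, the LMI is necessary and sufficient for subexponential worst-case order. The exponential rate is the right one: for large $d$, either some plant has no observer at all or order $e^{c'd}$ suffices for every plant. An example shows that the exponential regime can be arbitrarily wide, and that even for observable three-dimensional plants the required order is unbounded.
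\end{abstract}

\section{Introduction}

Since the work of Thau \cite{Thau}, observers for Lipschitz systems have been built from one copy of the plant and an output injection term. The gain comes from a Riccati inequality or an LMI \cite{Rajamani,Aboky}, which is often feasible only for small Lipschitz constants. The one-sided Lipschitz condition was brought into observer theory to relieve this difficulty \cite{Hu}. Abbaszadeh and Marquez \cite{AM} paired it with quadratic inner-boundedness and obtained a design method. Zhang, Su, Wang and Han \cite{Zhang} then gave the LMI that is now standard for this class. Nugroho et al.\ \cite{Nugroho} showed that inner-bounded functions are in fact Lipschitz, so the benefit of the class lies in its finer constants. Other lines of work use dynamic gains \cite{Pertew}, more general quadratic constraints \cite{AC}, or entrywise bounds on the Jacobian \cite{ZB}.

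The concern that motivates \cite{AM} remains. All these tests are sufficient conditions, so an observer may exist when they fail. One would like to know how much is lost, and whether a better Lyapunov function or observer structure could recover it. Converse results for a prescribed observer structure, such as those studied in \cite{Rajamani,Pertew}, do not answer this. Neither do the necessity theorems for scaled small-gain tests \cite{Shamma,MT}, which concern a fixed loop with an unknown perturbation. Here the nonlinearity is known, and the observer may use it in any way. The general existence theory even suggests optimism: for autonomous systems, a distinguishability assumption yields an observer whose order is linear in the state dimension for each output \cite{AP}.

We show that, for systems with inputs, the LMI marks an intrinsic boundary. To let the dimension grow without changing the LMI, we take $d$ copies of the linear part and allow the nonlinearity to couple them. Off the boundary of the feasible set, exactly one of three things happens for large $d$:
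\begin{enumerate}
\item the LMI is feasible, and the Luenberger observer works for every plant;
\item every plant has an observer, but the worst-case order is $e^{\Theta(d)}$;
\item some plant has no observer.
\end{enumerate}
In the second case the loss in the admissible Lipschitz constant can be arbitrarily large. The LMI is therefore very conservative as a test for the existence of observers. Yet no method that relies only on the constants of the class, and produces observers of polynomial order, can enlarge the closure of its feasible set. The result includes the classical Lipschitz class.

The main contribution is the lower bound, Theorem~1(b). It is a worst-case statement over the class. It uses rapidly switching inputs, and it applies to observers whose dynamics are continuous in the sense of Definition~2. To our knowledge, no lower bound of this kind was known for Lipschitz or one-sided Lipschitz systems.

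Several ingredients have precedents. Shifted pulses that violate a multiplier inequality appear in \cite{Shamma,MT}. Nearly orthogonal vectors are a standard source of lower bounds in optimization \cite{NY}. Our topological lemma belongs to the family of the Hex and Lebesgue covering theorems \cite{Gale,Karasev,BZ}, and it plays the role that the index problem plays in one-way communication \cite{KNR}. The companion upper bound adapts the shrinking grids of simulated trajectories in \cite{LM,Chong}.

Section II fixes the class of plants. Section III defines observers and recalls the LMI. Section IV proves the lower bound and the matching upper bound. Section V works out an example.

\section{Mathematical Preliminaries and Problem Statement}

For vectors and matrices regarded as states, $\ip{x}{x'}=\operatorname{tr}(x^Tx')$ and $\|x\|^2=\ip{x}{x}$. For linear maps, $\|\cdot\|$ is the induced norm and $\mu(J)=\lambda_{\max}((J+J^T)/2)$. Smooth means $C^\infty$.

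Fix $A\in\R^{n\times n}$ and $C\in\R^{p\times n}$ of rank $p$, with $1\le p<n$. For $d\geq1$ consider
\begin{equation}\label{plant}
\dot x=Ax+\Phi(x,u),\qquad y=Cx,\qquad x\in\R^{n\times d}.
\end{equation}
Each column of $x$ is the state of one node. The plant has order $nd$, and $d=1$ is the model of \cite{AM}. Given real constants $\rho,\beta,\gamma$, put
\begin{align}
s_1(e,w)&=\rho\|e\|^2-\ip{e}{w},\notag\\
s_2(e,w)&=\beta\|e\|^2+\gamma\ip{e}{w}-\|w\|^2=r^2\|e\|^2-\|w-\tfrac{\gamma}{2}e\|^2,\notag
\end{align}
where $r^2=\beta+\gamma^2/4$. To exclude empty and degenerate classes, we assume $r>0$ and $\rho>\gamma/2-r$.

\textbf{Definition 1.} The class $\mathcal F_d$ consists of the maps $\varphi:\R^{n\times d}\to\R^{n\times d}$ such that
\[
s_i\bigl(x-x',\varphi(x)-\varphi(x')\bigr)\geq0,\qquad i=1,2,
\]
for all $x,x'$. The first inequality is the \emph{one-sided Lipschitz} condition and the second is \emph{quadratic inner-boundedness}. A \emph{plant} is a system \eqref{plant} with an input of any finite dimension, $\Phi$ continuous, and $\Phi(\cdot,u)\in\mathcal F_d$ for every $u$. Inputs are bounded measurable functions.

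The class $\mathcal F_d$ is convex, contains $(\gamma/2-r)I$, and is invariant under translations of the argument and of the value. A smooth map belongs to it if its Jacobian $J$ satisfies everywhere
\begin{equation}\label{jac}
\mu(J)\le\rho,\qquad \|J-\tfrac\gamma2I\|\le r.
\end{equation}
The difference of two solutions of a plant under the same input solves the \emph{error inclusion}
\begin{equation}\label{incl}
\dot e=Ae+w,\qquad s_1(e,w)\geq0,\quad s_2(e,w)\geq0\quad\text{a.e.}
\end{equation}
Every solution of \eqref{incl} satisfies $\|\dot e\|\le K\|e\|$, where $K=\|A\|+r+|\gamma|/2$.

For $e\neq0$, write $w=ae+\zeta$ with $\zeta\perp e$, and define
\begin{equation}\label{lin}
\Delta_{e,w}\,x=ax+\frac{\zeta\ip{e}{x}-e\ip{\zeta}{x}}{\|e\|^2}.
\end{equation}
This linear map sends $e$ to $w$. It is $aI$ plus a skew map of norm $\|\zeta\|/\|e\|$, so it satisfies the $i$th condition of Definition~1 whenever $s_i(e,w)\geq0$.

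Our problem is to find the observer order that the data $(A,C,\rho,\beta,\gamma)$ guarantee.

\section{Observer Structure}

\textbf{Definition 2.} An \emph{observer of order $q\geq1$} for a given plant is a system
\begin{equation}\label{obs}
\dot z=F(t,z,y,u),\qquad z(0)=z_0\in\R^q,\qquad \hat x=G(t,z,y,u),
\end{equation}
such that, for every $x(0)$ and every input, $z$ exists on $[0,\infty)$ and $\hat x(t)-x(t)\to0$. The map $F$ is continuous and locally Lipschitz in $z$, locally uniformly in its other arguments. The map $G$ is arbitrary. We also allow resets $z(t)=F_t^+(z(t^-))$, with $F_t^+$ continuous, at a fixed locally finite set of positive times.

All these maps may depend on the whole function $\Phi$. No convergence rate, uniformity or robustness is required. Some regularity is needed for order to be meaningful, since discontinuous operations can pack many real numbers into one.

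Let $q^*(d)\in\{1,2,\dots,\infty\}$ be the supremum, over all plants with $d$ nodes, of the least order of an observer. The least order is $\infty$ if there is no observer.

\subsection{Motivating problem}

The LMI of \cite{Zhang}, in the form given in \cite[Eq.~(5)]{Nugroho}, asks for $P\succ0$ and $\sigma,\alpha_1,\alpha_2>0$ such that
\begin{equation}\label{LMI}
\begin{bmatrix}
A^TP+PA-\sigma C^TC+(\alpha_1\rho+\alpha_2\beta)I & P+\frac{\gamma\alpha_2-\alpha_1}{2}I\\
P+\frac{\gamma\alpha_2-\alpha_1}{2}I & -\alpha_2I
\end{bmatrix}\prec0 .
\end{equation}
Equivalently, the quadratic form
\begin{equation}\label{form}
2\ip{Pe}{Ae+w}-\sigma\|Ce\|^2+\alpha_1s_1(e,w)+\alpha_2s_2(e,w)
\end{equation}
is negative definite. Summing over columns shows that this property does not depend on $d$. With $L=\frac\sigma2P^{-1}C^T$, the function $\ip{e}{Pe}$ then decays exponentially along the error of
\begin{equation}\label{luen}
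\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x).
\end{equation}

For fixed $A,C,\gamma$, the set $\mathcal R$ of pairs $(\rho,\beta)$ for which \eqref{LMI} is feasible is open, and it is preserved when either constant decreases. We say that the LMI \emph{fails with a margin} if $(\rho-\delta,\beta-\delta)\notin\mathcal R$ for some $\delta>0$. This means exactly that $(\rho,\beta)$ lies outside the closure of $\mathcal R$. The question is what can be achieved there.

\subsection{The obstacle}

The usual way to rule out an observer is to find two trajectories with the same input and output that do not approach each other. Failure of the LMI does not provide such a pair. As Section V shows, the LMI can fail although every plant is observable in finite time for every input. A converse must therefore show that the observer cannot retain information that is present in its data.

\textbf{Remark 1.} This difficulty comes from inner-boundedness. With the one-sided condition alone, the test with $P=I$ in \cite[Sec.~III]{AM} is already exact. That test is $\mu(A-LC)<-\rho$. By Finsler's lemma it is solvable if and only if $\ip{e}{Ae}+\rho\|e\|^2<0$ for all nonzero $e\in\ker C$. If some such $e$ violates this inequality, the one-sided Lipschitz map $\Phi=\Delta_{e,-Ae}$ makes both $e$ and $0$ equilibria with zero output, and no observer exists.

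\section{Main Results}

\textbf{Theorem 1.}
\begin{enumerate}
\item[(a)] \cite{Zhang} If \eqref{LMI} is feasible, then $q^*(d)\le nd$ for every $d$.
\item[(b)] If \eqref{LMI} fails with a margin, there are $c>0$ and $d_0$, depending only on $(A,C,\rho,\beta,\gamma)$, with the following property. For every $d\geq d_0$ there is a plant, with $\Phi$ smooth and $u$ scalar, all of whose observers have order at least $e^{cd}$.
\end{enumerate}
In (b), each observer of smaller order fails on a bounded trajectory with zero output and a piecewise affine input with values in $[0,1]$.

Part (a) was recalled above. For (b), we extract from the LMI a pulse that is invisible at the output and satisfies the two constraints on average. Superposing shifted copies of it makes the constraints hold at every instant. Placing the copies in nearly orthogonal directions gives exponentially many candidate trajectories that one nonlinearity can drive simultaneously. A topological argument then shows that a small observer repeatedly loses track of them.

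\subsection{The dual of the LMI}

Let $\nu=n-p$.

\textbf{Lemma 1.} If \eqref{LMI} fails with a margin, there are $T_0>0$ and a smooth curve $E:\R\to\R^{n\times\nu}$ such that $CE\equiv0$, $E=0$ on $(-\infty,-T_0]$, $E(0)\neq0$, and
\[
\int_{-T_0}^0s_i(E,\dot E-AE)\,dt>0,\qquad i=1,2.
\]

\textbf{Proof:} Let $s_i'=s_i-\delta\|e\|^2$ be the forms for the infeasible pair $(\rho-\delta,\beta-\delta)$. Let the columns of $N$ be an orthonormal basis of $\ker C$, and let $\Pi=I-NN^T$. For $a,v\in\R^\nu$ put
\[
\hat s_i(a,v)=s_i'(Na,Nv-ANa).
\]
We first show that no form
\begin{equation}\label{red}
2a^TP_0v+\alpha_1\hat s_1(a,v)+\alpha_2\hat s_2(a,v),\qquad P_0\succ0,\quad\alpha_1,\alpha_2>0,
\end{equation}
is negative definite. Suppose one is, and set
\[
P=NP_0N^T-\alpha_2(\Pi ANN^T+NN^TA^T\Pi)+k\Pi ,
\]
which is positive definite for large $k$. For $e=Na$ and any $w$, write $Ae+w=Nv+g$ with $g=\Pi g$. Then
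\begin{gather*}
s_1'(e,w)=\hat s_1(a,v),\qquad s_2'(e,w)=\hat s_2(a,v)+2g^TANa-\|g\|^2,\\
2\ip{Pe}{Ae+w}=2a^TP_0v-2\alpha_2g^TANa .
\end{gather*}
Hence on $\{Ce=0\}$ the form \eqref{form}, with $s_i'$ in place of $s_i$, equals \eqref{red} minus $\alpha_2\|g\|^2$. It is negative definite there. Finsler's lemma supplies $\sigma$, contradicting infeasibility.

Separate the convex cone of forms \eqref{red} from the open cone of negative definite forms. This gives a nonzero positive semidefinite matrix, which we regard as the second moment of a random pair $(a,v)$, such that
\[
D:=\mathbb E[av^T+va^T]\succeq0,\qquad \mathbb E\,\hat s_i(a,v)\geq0 .
\]
If $a=0$ almost surely, then $\mathbb E\,\hat s_2=-\mathbb E\|v\|^2<0$, which is impossible. So the forms $\tilde s_i=\hat s_i+\delta\|a\|^2$ have positive means. After adding a small multiple of $\left[\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right]$ to the second moment, these means are still positive, and both $D$ and $\Sigma:=\mathbb E[aa^T]$ are positive definite.

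Put $H=\mathbb E[va^T]\Sigma^{-1}$, so that $\mathbb E[(v-Ha)a^T]=0$. Replacing $v$ by $Ha$ leaves $D$ and $\mathbb E\,\tilde s_1$ unchanged and does not decrease $\mathbb E\,\tilde s_2$. Since $H\Sigma+\Sigma H^T=D\succ0$, the matrix $-H$ is Hurwitz and
\[
\Sigma=\int_{-\infty}^0e^{Ht}De^{H^Tt}\,dt .
\]
Thus $E_0(t)=Ne^{Ht}D^{1/2}$ satisfies
\[
\int_{-\infty}^0s_i(E_0,\dot E_0-AE_0)\,dt=\mathbb E\,\tilde s_i(a,Ha)>0 .
\]
It decays exponentially as $t\to-\infty$. A smooth cutoff far enough in the past gives $E$. $\blacksquare$

\subsection{Interpolation in the class}

We need a nonlinear version of \eqref{lin} that matches many points and respects both constraints. The number of points may far exceed the dimension.

\textbf{Lemma 2.} For each $\varepsilon\in(0,1]$ there are $\eta\in(0,1)$ and a smooth function $\chi$ with the following property. Let $(\xi_v,\zeta_v)$ be finitely many pairs in a Euclidean space, with
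\[
\|\xi_v\|=1,\qquad \|\zeta_v\|=\kappa\le1,\qquad \xi_v\perp\zeta_v .
\]
Suppose all inner products between vectors from different pairs have modulus at most $\eta$. Define
\[
\Psi(x)=\sum_v\chi(g_v(x))\bigl(\zeta_v\ip{\xi_v}{x}-\xi_v\ip{\zeta_v}{x}\bigr),\qquad
g_v(x)=\frac{\ip{\xi_v}{x}^2+\ip{\zeta_v}{x}^2}{1+\|x\|^2}.
\]
Then $\Psi(\xi_v)=\zeta_v$ for all $v$. At every point the Jacobian of $\Psi$ is $S+R$, with $S$ skew, $\|S\|^2\le\kappa^2+3\varepsilon$ and $\|R\|\le8\varepsilon$.

\textbf{Proof:} Since $\int_0^{1/2}ds/s$ diverges, there are $\vartheta\in(0,1/2)$ and a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,\vartheta]$, $\chi=1$ on $[1/2,\infty)$, and $|s\chi'(s)|\le\varepsilon$. Put $\eta=\varepsilon\vartheta/4$. We have $g_v(\xi_v)=1/2$, and $g_{v'}(\xi_v)\le\eta^2\le\vartheta$ for $v'\neq v$. So $\Psi(\xi_v)=\zeta_v$.

Fix $x$. Only the indices with $g_v(x)>\vartheta$ contribute to the Jacobian. Let there be $k$ of them, and let $U$ be the matrix formed by their blocks $U_v=[\xi_v\ \zeta_v]$. With $\Gamma_0=\operatorname{diag}(1,\kappa^2,\dots,1,\kappa^2)$, we have $\|U^TU-\Gamma_0\|\le2k\eta$. Therefore
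\[
k\vartheta(1+\|x\|^2)\le\|U^Tx\|^2\le(1+2k\eta)\|x\|^2 .
\]
As $2\eta\le\vartheta/2$, this gives $k\le2/\vartheta$. Hence $U^TU\preceq\Gamma_1:=\Gamma_0+\varepsilon I$ and $\|U\|^2\le2$.

Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $p_v=U_v^Tx$ and $\varepsilon_v=g_v\chi'(g_v)$. The $v$th term of $\Psi$ is $\chi(g_v)U_vJp_v$. Differentiating gives $S+R$, where
\begin{align*}
S&=U\operatorname{diag}\bigl(\chi(g_v)J\bigr)U^T,\\
R&=2U\operatorname{diag}\Bigl(\varepsilon_vJ\frac{p_vp_v^T}{\|p_v\|^2}\Bigr)U^T
-2U\operatorname{diag}(\varepsilon_vJ)U^T\frac{xx^T}{1+\|x\|^2}.
\end{align*}
Thus $\|R\|\le4\varepsilon\|U\|^2\le8\varepsilon$. The matrix $S$ is skew. Since $U\Gamma_1^{-1/2}$ is a contraction,
\[
\|S\|^2\le\bigl\|\Gamma_1^{1/2}\operatorname{diag}(\chi(g_v)J)\Gamma_1^{1/2}\bigr\|^2
\le(1+\varepsilon)(\kappa^2+\varepsilon)\le\kappa^2+3\varepsilon.\quad\blacksquare
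\]

\subsection{A memory bound}

The next lemma says that $q$ continuous variables cannot retain some information about each of $q+1$ independent choices.

\textbf{Lemma 3.} Let $V_0,\dots,V_q$ be nonempty finite sets, let $\Theta_i$ be the simplex with vertex set $V_i$, and let $\Theta=\prod_i\Theta_i$. Let $\Theta^*$ be the set of $\theta\in\Theta$ with at least one component $\theta_i$ a vertex. For every continuous $f:\Theta^*\to\R^q$ there are $i$ and $z\in\R^q$ such that, for each $v\in V_i$, some $\theta$ has $\theta_i=v$ and $f(\theta)=z$.

\textbf{Proof:} Extend $f$ continuously to $\Theta$ by Tietze's theorem. The sets $Y_{i,v}=f(\{\theta:\theta_i=v\})$ are compact. Suppose that $\bigcap_vY_{i,v}=\emptyset$ for every $i$. By compactness there is $\ell>0$ such that, for every $i$, each cube of side at most $\ell$ misses one of the sets $Y_{i,v}$.

Let $\mathcal Q_i$ be the family of closed cubes
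\[
\ell\Bigl(k+\tfrac{i}{q+1}(1,\dots,1)+\bigl[0,\tfrac{q}{q+1}\bigr]^q\Bigr),\qquad k\in\mathbb Z^q .
\]
A point escapes $\mathcal Q_i$ only if one of its coordinates, divided by $\ell$, lies in $(\frac{i-1}{q+1},\frac{i}{q+1})$ modulo $1$. These intervals are disjoint for different $i$. There are $q$ coordinates and $q+1$ families, so the families together cover $\R^q$.

The cubes of $\mathcal Q_i$ are a positive distance apart. Hence there is a continuous $g_i:\R^q\to\Theta_i$ that on each of these cubes equals a vertex $v$ for which the cube misses $Y_{i,v}$. By Brouwer's theorem, some $\theta$ satisfies $\theta_i=g_i(f(\theta))$ for all $i$. The point $f(\theta)$ lies in a cube of some $\mathcal Q_i$. Then $\theta_i$ is a vertex $v$ with $f(\theta)\notin Y_{i,v}$, contradicting the definition of $Y_{i,v}$. $\blacksquare$

To apply the lemma repeatedly, fix a finite alphabet $\mathcal B$, an integer $m\geq1$ and a time step $h>0$. For $l\geq0$ and $b\in\mathcal B$, let $X_l^b:\R\to\R^{n\times d}$ be a smooth curve that vanishes outside $(-mh,h)$ and satisfies $CX_l^b\equiv0$. Assume the family is periodic in the index $l$. For $k\geq1$ and a \emph{word} $v=(v_0,\dots,v_{m-1})\in\mathcal B^m$, put
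\begin{equation}\label{xi}
\xi_k^v(\tau)=\sum_{j=0}^{m-1}X_{k+j}^{v_j}(\tau-jh),\qquad \omega_k^v=\dot\xi_k^v-A\xi_k^v .
\end{equation}
Two words are \emph{disjoint} if they differ in every position.

\textbf{Proposition 1.} Suppose the following hold for every $k$.
\begin{enumerate}
\item[(H1)] For each nonempty set $\mathcal M$ of pairwise disjoint words there is a smooth map $\varphi(x,\tau)$, defined for $\tau$ in a neighborhood of $[-h,0]$, such that $\varphi(\cdot,\tau)\in\mathcal F_d$ and $\varphi(\xi_k^v(\tau),\tau)=\omega_k^v(\tau)$ for all $v\in\mathcal M$.
\item[(H2)] $\xi_k^v(0)\neq\xi_k^{v'}(0)$ whenever $v_0\neq v_0'$.
\end{enumerate}
Then there is a plant, with $\Phi$ smooth and $u$ scalar, all of whose observers have order $q$ satisfying $2(q+1)^m>|\mathcal B|$.

\textbf{Proof:} \emph{The plant.} A \emph{mode} is a triple $\pi=(k,b,\mathcal M)$, with $k$ taken modulo the period, $b\in\mathcal B$, and $\mathcal M$ as in (H1). There are finitely many modes. With $X=X_{k-1}^b$ and $\varphi$ from (H1), put
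\[
\Phi_\pi(x,\tau)=(\dot X-AX)(\tau+h)+\varphi\bigl(x-X(\tau+h),\tau\bigr).
\]
Choose a compact neighborhood $I$ of $[-h,0]$ on which all these maps are defined, and affine maps $u_\pi$ from $I$ onto disjoint subintervals of $(0,1)$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[-h,0]$, and supported in the interior of $I$. Set
\[
\Phi(x,u_\pi(\tau))=\psi(\tau)\Phi_\pi(x,\tau)+(1-\psi(\tau))(\gamma/2-r)x ,
\]
and $\Phi(x,u)=(\gamma/2-r)x$ for all other $u$. By convexity of $\mathcal F_d$, this defines a smooth plant.

\emph{Stage $k$} is the interval of times $t=kh+\tau$ with $\tau\in[-h,0]$. On it, the curve
\begin{equation}\label{xv}
x^{b,v}(t)=X_{k-1}^b(\tau+h)+\xi_k^v(\tau)
\end{equation}
has zero output. It solves \eqref{plant} for any input that at almost every time equals $u_{(k,b,\mathcal M)}(\tau)$ for some $\mathcal M$ containing $v$. The set $\mathcal M$ may change with time.

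The curve \eqref{xv} ends at $\xi_k^v(0)$. For any letter $v_m$, this is also the starting point of the stage-$(k+1)$ curve with letter $v_0$ and word $(v_1,\dots,v_m)$, because the pulses vanish at $-mh$. By (H2), finiteness and periodicity, there is $c_*>0$ such that $\|\xi_k^v(0)-\xi_k^{v'}(0)\|\geq2c_*$ whenever $v_0\neq v_0'$.

\emph{The induction.} Suppose an observer has order $q$ with $2(q+1)^m\le|\mathcal B|$. Before stage $k$ we will have a letter $b_{k-1}$, an observer state $z_{k-1}$, and sets $B_{k+j}\subset\mathcal B$ of size $2(q+1)^{j+1}$ for $0\le j<m$, with the following property:
\begin{quote}
For every $v\in\prod_jB_{k+j}$, some zero-output plant trajectory on $[0,(k-1)h]$ ends at the starting point of $x^{b_{k-1},v}$ and brings the observer to $z_{k-1}$.
\end{quote}
For $k=1$, any letter and any sets of these sizes will do.

Split each $B_{k+j}$ into $q+1$ equal parts $B_{k+j}^0,\dots,B_{k+j}^q$, and put $V_i=\prod_jB_{k+j}^i$. Words from different sets $V_i$ are disjoint. Fix an ordering of each $V_i$.

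We read a point $\theta_i\in\Theta_i$ as a schedule. Stage $k$ is cut into consecutive intervals, one for each $v\in V_i$, with lengths proportional to the barycentric coordinates of $\theta_i$. Let $v^i(t)$ be the word scheduled at time $t$. For $\theta\in\Theta$ define the piecewise affine input
\[
u_\theta(t)=u_{(k,\,b_{k-1},\,\{v^0(t),\dots,v^q(t)\})}(t-kh).
\]
If $\theta_i$ is the vertex $v$, then $x^{b_{k-1},v}$ solves the plant under $u_\theta$, whatever the other components of $\theta$ are.

Consequently, for $\theta\in\Theta^*$, the signals $(y,u)=(0,u_\theta)$ continue a genuine plant trajectory. The observer started from $z_{k-1}$ therefore exists throughout the stage. Let $f(\theta)$ be its state at time $kh$. As $\theta'\to\theta$, the inputs $u_{\theta'}$ and $u_\theta$ stay in $[0,1]$ and differ on a set whose measure tends to zero. Gronwall's inequality and continuity of the resets show that $f$ is continuous on $\Theta^*$.

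Lemma~3 gives an index $i$ and a state $z_k$ such that
\begin{equation}\label{fiber}
\text{for each $v\in V_i$ there is $\theta$ with $\theta_i=v$ and $f(\theta)=z_k$.}
\end{equation}
Replace each $B_{k+j}$ by $B_{k+j}^i$. The set $B_k$ now has two letters. For at least one of them, which we call $b_k$,
\begin{equation}\label{far}
\|G(kh,z_k,0,0)-\xi_k^v(0)\|\geq c_*\quad\text{for all words $v$ with $v_0=b_k$.}
\end{equation}
Let $B_{k+m}$ be any set of $2(q+1)^m$ letters. By \eqref{fiber}, the induction property holds before stage $k+1$.

\emph{The trajectory.} The sets $B_l$ only shrink. So, for each $k$, the word $(b_k,\dots,b_{k+m-1})$ belongs to the set $V_i$ selected at stage $k$. Use on that stage the input that \eqref{fiber} provides for this word, and set $u(kh)=0$ at the endpoints. Then
\begin{equation}\label{traj}
x(t)=\sum_{l\geq0}X_l^{b_l}(t-lh)
\end{equation}
is a bounded solution of the plant with zero output, and $z(kh)=z_k$ for all $k$. By \eqref{far}, $\|\hat x(kh)-x(kh)\|\geq c_*$ for all $k\geq1$. This contradicts Definition~2. $\blacksquare$

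\subsection{Proof of Theorem 1(b)}

Take $E$ from Lemma~1, put $W=\dot E-AE$, and let $h=T_0/m$. For $\tau\in[-h,0]$, the sums
\[
h\sum_{j=0}^{m-1}s_i\bigl(E(\tau-jh),W(\tau-jh)\bigr)
\]
are Riemann sums for the integrals in Lemma~1. Fix $m$ so large that they are positive for all such $\tau$. Cut off $E$ smoothly on $(0,\infty)$ so that it vanishes on $[h,\infty)$, and update $W$ accordingly. The sums remain positive on a compact neighborhood $I$ of $[-h,0]$.

For $\tau\in I$, form the block rows
\[
\mathbf E=[E(\tau-jh)]_{j=0}^{m-1},\qquad \mathbf W=[W(\tau-jh)]_{j=0}^{m-1}.
\]
Then $s_i(\mathbf E,\mathbf W)>0$ for $i=1,2$. In particular $\ell(\tau):=\|\mathbf E\|>0$. Write $\mathbf W=a\mathbf E+r\mathbf Z$ with $\mathbf Z=[Z_j]_j\perp\mathbf E$, and put $\kappa=\|\mathbf Z\|/\ell$. The functions $a,\ell,\mathbf Z$ are smooth in $\tau$, and the two inequalities become
\[
a<\rho,\qquad (a-\gamma/2)^2+r^2\kappa^2<r^2 .
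\]
Thus $\kappa<1$. By compactness there is $\varepsilon\in(0,1]$ such that, on $I$,
\begin{equation}\label{slack}
a+8r\varepsilon\le\rho,\qquad
\sqrt{(a-\gamma/2)^2+r^2(\kappa^2+3\varepsilon)}+8r\varepsilon\le r .
\end{equation}
Take $\eta$ and $\chi$ from Lemma~2. None of these choices depends on $d$.

Let $d'=\lfloor d/(m\nu)\rfloor$. There is a set $\mathcal B$ of $\lfloor e^{\eta^2d'/4}\rfloor$ unit vectors in $\R^{d'}$ whose pairwise inner products have modulus at most $\eta$. Indeed, two independent normalized random sign vectors violate this bound with probability at most $2e^{-\eta^2d'/2}$ by Hoeffding's inequality, and a union bound applies.

Select $m$ disjoint blocks of $\nu d'$ columns, numbered modulo $m$. Let $Q_l(b)\in\R^{\nu\times d}$ equal $I_\nu\otimes b^T$ in block $l$ and zero elsewhere. For $Y,Y'\in\R^{n\times\nu}$,
\begin{equation}\label{gram}
\ip{YQ_l(b)}{Y'Q_{l'}(b')}=
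\begin{cases}\ip{Y}{Y'}\ip{b}{b'},&l\equiv l'\pmod m,\\0,&\text{otherwise.}\end{cases}
\end{equation}
We apply Proposition~1 to $X_l^b(t)=E(t)Q_l(b)$.

Block $k$ of $\xi_k^v(0)$ is $E(0)(I_\nu\otimes v_0^T)$. Since $E(0)\neq0$, it determines $v_0$. This proves (H2).

For (H1), put $\zeta_k^v=\sum_jZ_jQ_{k+j}(v_j)$, so that $\omega_k^v=a\xi_k^v+r\zeta_k^v$. By \eqref{gram},
\[
\|\xi_k^v\|=\ell,\qquad \|\zeta_k^v\|=\kappa\ell,\qquad \xi_k^v\perp\zeta_k^v .
\]
For two disjoint words, \eqref{gram} and the Cauchy--Schwarz inequality bound all four cross inner products by $\eta\ell^2$. So Lemma~2 applies to the pairs $(\xi_k^v/\ell,\zeta_k^v/\ell)$, $v\in\mathcal M$. Let $\Psi_\tau$ be the resulting map, and set
\[
\varphi(x,\tau)=ax+r\ell\,\Psi_\tau(x/\ell).
\]
The explicit formula in Lemma~2 shows that $\varphi$ is smooth in $(x,\tau)$, and it sends $\xi_k^v$ to $\omega_k^v$. Its Jacobian is $aI+rS+rR$. Because $S$ is skew,
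\[
\mu(aI+rS)=a,\qquad \|(a-\gamma/2)I+rS\|^2=(a-\gamma/2)^2+r^2\|S\|^2 .
\]
Now \eqref{slack} implies \eqref{jac}, which proves (H1).

Proposition~1 gives $2(q+1)^m>\lfloor e^{\eta^2d'/4}\rfloor$. Hence $q\geq e^{cd}$ for all large $d$, with $c=\eta^2/(8m^2\nu)$. The last assertion of the theorem follows from \eqref{traj}. $\blacksquare$

\textbf{Remark 2.} The pulse $E$ may be multiplied by any positive constant. All trajectories used in the proof can therefore be placed in any prescribed ball about the origin, the plant being scaled accordingly. Restricting attention to a bounded operating region does not remove the lower bound.

\subsection{The Lipschitz case}

Take $\gamma=0$, $\beta=l^2$ and $\rho>l>0$. Then $\mathcal F_d$ is the class of $l$-Lipschitz maps, and
\[
s_1-\frac{s_2}{2l}=(\rho-l)\|e\|^2+\frac{\|le-w\|^2}{2l}\geq0 .
\]
So the multiplier $\alpha_1$ is redundant. After scaling and a Schur complement, \eqref{LMI} is equivalent to the classical inequality
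\[
A^TP+PA-\sigma C^TC+P^2+l^2I\prec0,\qquad P\succ0 .
\]
Let $l^*$ be the supremum of the values $l>0$ for which it is solvable, with $l^*=0$ if there are none. Theorem~1 gives $q^*(d)\le nd$ for $l<l^*$, and $q^*(d)\geq e^{cd}$ for $l>l^*$ and large $d$.

\subsection{Design beyond the LMI}

It remains to see whether exponential order is enough. The relevant condition is a class-wide version of incremental detectability, whose necessity for state estimation is classical \cite{SW}.

\textbf{Definition 3.} Condition $(D_d)$ holds if every solution $e:[0,\infty)\to\R^{n\times d}$ of \eqref{incl} with $Ce\equiv0$ tends to zero.

\textbf{Theorem 2.} For each $d$, $q^*(d)<\infty$ if and only if $(D_d)$ holds. If $(D_{2n})$ holds, there is $c'$ such that $q^*(d)\le e^{c'd}$ for every $d$. The observers can be chosen to converge exponentially, and they use periodic resets.

\textbf{Proof:} \emph{Step 1: necessity.} Let $(e,w)$ violate $(D_d)$. Then $e$ never vanishes, since $\|\dot e\|\le K\|e\|$. The linear maps in $\mathcal F_d$ form a compact convex set $\mathcal L$. Let $u$ range over linear maps of $\R^{n\times d}$, and let $\Phi(\cdot,u)$ be the nearest point of $\mathcal L$ to $u$. Under the input $u(t)=\Delta_{e(t),w(t)}$, both $0$ and $e$ are solutions with zero output. No estimate converges to both.

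\emph{Step 2: a finite-horizon estimate.} Assume $(D_d)$. We show that there are $T,\Gamma>0$ such that all solutions of \eqref{incl} satisfy
\begin{equation}\label{det}
\|e(T)\|\le\tfrac18\|e(0)\|+\Gamma\int_0^T\|Ce\|\,dt .
\end{equation}
Under $(D_{2n})$, we show that the same $T,\Gamma$ work for any number of columns.

We claim first that there are $T_1,\varepsilon_1>0$ such that $\int_0^{T_1}\|Ce\|\,dt\le\varepsilon_1\|e(0)\|$ forces $\|e(t)\|\le\|e(0)\|/2$ for some $t\in[0,T_1]$. Otherwise there are solutions $e_j$ on $[0,j]$ with
\[
\|e_j(0)\|=1,\qquad \|e_j\|>1/2,\qquad \int_0^j\|Ce_j\|\,dt\le1/j .
\]
Let $\tilde e_j$ be their piecewise linear interpolants with mesh $1/j$. On bounded intervals, $\tilde e_j-e_j=O(1/j)$. Concavity of $s_i$ in $w$ and Jensen's inequality also give
\[
s_i(\tilde e_j,\dot{\tilde e}_j-A\tilde e_j)\geq-O(1/j).
\]
The constants do not depend on the number of columns.

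If that number is not fixed, we move $\tilde e_j$ into $\R^{n\times2n}$ as follows. On a mesh interval, the quantities $\|\tilde e_j\|$, $\|\dot{\tilde e}_j\|$, $\|C\tilde e_j\|$ and $s_i$ depend only on the Gram matrix of the $2n$ rows of the two endpoint values. Realize this Gram matrix in $\R^{2n}$, and apply an orthogonal map so that the first endpoint agrees with the end of the preceding interval.

A subsequence now converges locally uniformly to a curve $e$, and its derivatives converge weakly in $L^2_{\rm loc}$. Under this convergence, the integral of $s_i$ over any interval is upper semicontinuous. So $e$ solves \eqref{incl}, with $Ce\equiv0$ and $\|e\|\geq1/2$. This contradiction proves the claim.

Choose an integer $k$ with $2^{-k}e^{KT_1}\le1/8$, and let $T=kT_1$. Assume $e(0)\neq0$, the other case being trivial. If $\int_0^T\|Ce\|\,dt\le\varepsilon_1e^{-KT}\|e(0)\|$, the claim applies from every starting time in $[0,T-T_1]$. Restart at each halving of the norm until that interval is left. Each halving takes a time between $(\ln2)/K$ and $T_1$, so at least $k$ occur, and $\|e(T)\|\le2^{-k}e^{KT_1}\|e(0)\|$. In the opposite case, \eqref{det} holds with $\Gamma=e^{2KT}/\varepsilon_1$.

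\emph{Step 3: the observer.} Put $c_0=\|C\|Te^{KT}$ and $\varepsilon=\min\{1,1/(4\Gamma c_0)\}$. Choose an $\varepsilon$-net $a_1,\dots,a_M$ in the unit ball of $\R^{n\times d}$, with $M\le(3/\varepsilon)^{nd}$.

The observer has states $\hat x$, $x_1,\dots,x_M$, costs $J_1,\dots,J_M$, and a radius $R>0$ stored through its logarithm. Between resets, $\hat x$ and all $x_j$ follow the plant equation, $\dot J_j=\|y-Cx_j\|$, and $R$ is constant. Initially $\hat x=0$, $R=1$, $x_j=a_j$ and $J_j=0$. At each multiple of $T$, let $J_*=\min_jJ_j$, let $\lambda_j$ be weights of sum one proportional to $\max\{0,J_*+R/(4\Gamma)-J_j\}$, and reset
\[
\hat x^+=\sum_j\lambda_jx_j,\qquad R^+=\tfrac12R+\Gamma|J_*|,\qquad x_j^+=\hat x^++R^+a_j,\qquad J_j^+=0 .
\]
This reset is continuous. The order is
\begin{equation}\label{order}
(M+1)(nd+1),\qquad M\le\bigl(3\max\{1,4\Gamma c_0\}\bigr)^{nd}.
\end{equation}

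Let $\epsilon_k$ and $R_k$ be the estimation error norm and the radius at time $kT$, after the reset. Applying \eqref{det} to each copy of positive weight gives
\[
\epsilon_{k+1}\le\tfrac18(\epsilon_k+R_k)+\Gamma J_*+\tfrac14R_k=\tfrac18(\epsilon_k-R_k)+R_{k+1}.
\]
So $\delta_k=\max\{0,\epsilon_k-R_k\}$ satisfies $\delta_{k+1}\le\delta_k/8$. Some copy starts within $\delta_k+\varepsilon R_k$ of $x(kT)$. Hence $J_*\le c_0(\delta_k+\varepsilon R_k)$, and
\[
R_{k+1}\le\tfrac34R_k+\Gamma c_0\delta_k .
\]
Thus $R_k$ and $\epsilon_k$ decay geometrically. Between resets the error grows by at most $e^{KT}$. Finally, \eqref{order} is at most $e^{c'd}$ when $T$ and $\Gamma$ do not depend on $d$. $\blacksquare$

A violation of $(D_{2n})$ extends to every $d\geq2n$ by adding zero columns. Theorems 1 and 2 therefore give the following classification.

\textbf{Corollary 1.} If $(\rho,\beta)$ is not on the boundary of $\mathcal R$, exactly one of the following holds.
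\begin{enumerate}
\item The LMI is feasible, and $q^*(d)\le nd$ for all $d$.
\item The LMI is infeasible, $(D_{2n})$ holds, and $e^{cd}\le q^*(d)\le e^{c'd}$ for some $c,c'>0$ and all large $d$.
\item $(D_{2n})$ fails, and $q^*(d)=\infty$ for all $d\geq2n$.
\end{enumerate}

\section{Illustrative Example}

Consider an unstable chain of three states with the first one measured:
\[
A=\begin{bmatrix}\lambda&1&0\\0&\lambda&1\\0&0&\lambda\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\end{bmatrix},\qquad \lambda\geq2 .
\]
Take $(\rho,\beta,\gamma)=(1,\frac14,0)$, so that $\mathcal F_d$ is the class of $\frac12$-Lipschitz maps.

\emph{Every plant is observable.} We show that, for any $d$, a solution of \eqref{incl} with $Ce=0$ on $[0,7]$ is zero. Multiplying $e$ and $w$ by $e^{-\lambda t}$ reduces this to the case $\lambda=0$. In terms of rows,
\[
e_1=0,\qquad w_1=-e_2,\qquad \dot e_2=e_3+w_2,\qquad \dot e_3=w_3 .
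\]
Suppose $e\neq0$, and put $s=\|e_2\|^2/\|e\|^2$ and $\theta=\ip{e_2}{e_3}/\|e\|^2$. Then $|\theta|\le\frac12$, $\theta^2\le s$, and $\|w_2\|^2+\|w_3\|^2\le(\frac14-s)\|e\|^2$. Differentiation gives
\[
\dot\theta=1-s-2\theta^2+\frac{\ip{w_2}{e_3-2\theta e_2}+\ip{w_3}{e_2-2\theta e_3}}{\|e\|^2}.
\]
Since $\|e_3-2\theta e_2\|^2+\|e_2-2\theta e_3\|^2=(1-4\theta^2)\|e\|^2$, we obtain, with $a=\sqrt{1/4-s}$,
\[
\dot\theta\geq1-3s-a=\tfrac14+3a^2-a\geq\tfrac16 .
\]
This cannot last for seven time units. So, for every plant and every input, the output on $[0,7]$ determines the state. In particular $(D_d)$ holds for all $d$.

\emph{The LMI fails.} Let $E(t)=e^{\lambda t}(0,t,1)^T$, so that $W=\dot E-AE=e^{\lambda t}(-t,0,0)^T$. Then $CE=0$, $\ip{E}{W}=0$, and
\[
\int_{-\infty}^0\|W\|^2dt=\frac1{4\lambda^3},\qquad \int_{-\infty}^0\|E\|^2dt>\frac1{2\lambda}.
\]
If $\rho\geq0$ and $\beta\geq1/(2\lambda^2)$, the integral of \eqref{form} along $(E,W)$ is at least $E(0)^TPE(0)>0$. So the LMI is infeasible for all such constants, and it fails with a margin for ours.

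The example therefore falls under case 2 of Corollary~1, and $q^*(d)=e^{\Theta(d)}$. The LMI certifies no Lipschitz constant above $1/(\sqrt2\lambda)$, whereas observers exist for the constant $1/2$. The ratio is unbounded as $\lambda$ grows.

\emph{A single node.} The same mechanism is present for $d=1$. We show that there are $c_1,c_2>0$ such that, for all large $\lambda$,
\begin{equation}\label{three}
c_1e^{\lambda/8}\le q^*(1)\le c_2e^{42\lambda}.
\end{equation}

For the upper bound, first take $\lambda=0$. The solutions on $[0,7]$ with $\|e(0)\|=1$ form a compact set, and none has zero output. So $\|e(7)\|\le\Gamma_0\int_0^7\|Ce\|\,dt$ for some $\Gamma_0$. For general $\lambda$, \eqref{det} then holds with $T=7$ and $\Gamma=e^{7\lambda}\Gamma_0$. Since $K\le\lambda+3/2$, the bound follows from \eqref{order}.

For the lower bound, apply Proposition~1 with $m=2$, $h=1/4$, $\mathcal B=\{1,\dots,M\}$ and $X_l^b=b\psi E$. Here $\psi$ is a smooth function, independent of $\lambda$, that vanishes outside $(-2h,h)$ and equals $1$ on a neighborhood $I\subset[-\frac13,\frac13]$ of $[-h,0]$. The derivative of $\psi E$ minus $A\psi E$ is $\psi W+\dot\psi E$. Hence, for $\tau\in I$,
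\begin{align*}
e^{-\lambda\tau}\xi^v&=v_0(0,\tau,1)^T+O(Me^{-\lambda/4}),\\
e^{-\lambda\tau}\omega^v&=v_0(-\tau,0,0)^T+O(Me^{-\lambda/4}),
\end{align*}
with absolute constants. Take $M=\lfloor c_3e^{\lambda/4}\rfloor$ with $c_3$ small. Points $\xi^v$ with different $v_0$ are then more than $e^{\lambda\tau}/2$ apart, which gives (H2).

Let $L_\tau x=(-\tau x_3,0,0)^T$. Then $\|L_\tau\|\le1/3$ and $\omega^v-L_\tau\xi^v=e^{\lambda\tau}O(c_3)$. Let $\psi_0$ be a fixed smooth function supported in the ball of radius $1/4$, with $\psi_0(0)=1$, and put
\[
\varphi(x,\tau)=L_\tau x+\sum_{v\in\mathcal M}\psi_0\bigl(e^{-\lambda\tau}(x-\xi^v)\bigr)(\omega^v-L_\tau\xi^v).
\]
The terms of the sum have disjoint supports. So $\varphi(\xi^v,\tau)=\omega^v$, and the Jacobian has norm at most $1/3+O(c_3)\le1/2$. This is (H1). Proposition~1 gives $2(q+1)^2>M$, which proves \eqref{three}.

Thus there are smooth, globally Lipschitz plants with three states, one input and one output, observable on $[0,7]$ for every input, whose observers exist but need arbitrarily large order.

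\section{Conclusions}

For networks of identical linear systems coupled by a one-sided Lipschitz, quadratically inner-bounded nonlinearity, the standard observer LMI has an exact meaning. On its feasible set, one copy of the plant suffices. Outside the closure of that set, the worst-case order of a continuous observer is at least exponential in the number of nodes, and exponential order is attained whenever observers exist for all plants of all sizes.

The result leaves room for particular nonlinearities with more structure, for inputs with a prescribed dwell time, and for observers with discontinuous state-dependent logic. The plants in the lower bound have a very large number of modes. We do not know whether the same bound holds for nonlinearities given by formulas of polynomial size, and we have not determined the order on the boundary of the feasible set.

\end{document}
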